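\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}

\title{Tail bounds for the sum in sampling without replacement: a short proof via swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Draw $k$ elements without replacement from a list $P$ of $n>k$ real numbers that add up to zero and do not all vanish, and call their sum $X_P$. Ai, Ku\v{z}elka and Pelekis found a lower bound on $\Prb(X_P>0)$ that holds for all $n$ and $k$. We give a short, self-contained proof of their theorem, in the stronger form $\Prb(X_P>0)\ge \frac{k(n-k)}{2n(n-1)}$. The proof adds up one inequality in two real variables over all pairs of samples that differ by a swap. It needs no majorization, no Stirling's formula, no spectral decomposition and no case analysis.
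\end{abstract}

\noindent
\emph{Keywords}: sampling without replacement; positive $k$-sums; exchangeable pairs; moment inequalities

\noindent
\emph{MSC (2020)}: 60E15; 62D05; 05D05

\section{Introduction}

\subsection{Notation}

Two integers $n$ and $k$ with $1\le k<n$ are fixed from now on. We write $[n]=\{1,\ldots,n\}$, and $\binom{[n]}{k}$ stands for the family of $k$-element subsets of $[n]$. The positive and negative parts of a real number $a$ are $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, and $\mathbf{1}_A$ is the indicator of an event $A$.

By a \emph{population} we always mean a non-zero vector $P=(x_1,\ldots,x_n)\in\mathbb{R}^n$ with $\sum_{i=1}^n x_i=0$. For $F\subseteq[n]$, and for a uniformly random member $\mathbb{I}$ of $\binom{[n]}{k}$, put
\[
s_F=\sum_{i\in F}x_i \qquad\text{and}\qquad X_P=s_{\mathbb{I}}\, .
\]
Thus $\Exp(X_P)=0$ and $X_{-P}=-X_P$. Two sets $F,G\in\binom{[n]}{k}$ \emph{differ by a swap}, in symbols $F\leftrightarrow G$, if $G=(F\setminus\{i\})\cup\{j\}$ for some $i\in F$ and $j\notin F$. This relation is symmetric, the pair $(i,j)$ is determined by $F$ and $G$, and $s_F-s_G=x_i-x_j$.

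\subsection{Related work and main results}

How unlikely can it be that the sum of a sample exceeds its mean? The main theorem of~\cite{AKP} gives an answer that depends on $n$ and $k$ alone.

\begin{theorem}[Ai--Ku\v{z}elka--Pelekis~{\cite[Theorem~3]{AKP}}]\label{thm_AKP}
Every population $P$ satisfies
\[
\Prb(X_P>0)\,\ge\,\frac{e^{-1/3}}{8\sqrt{2\pi}}\cdot\frac{k}{n}\cdot\sqrt{\frac{n-k}{nk}}\, .
\]
\end{theorem}

The original proof uses Schur convexity to pass to populations with two distinct values. It then bounds the mean absolute deviation of a hypergeometric variable from below. That step splits into several cases, and draws on a closed formula for the deviation, on Robbins' form of Stirling's formula, and on a theorem about hypergeometric medians.

The question is close to the Manickam--Mikl\'os--Singhi (MMS) conjecture, according to which $\Prb(X_P\ge0)\ge k/n$ whenever $n\ge4k$. Pokrovskiy~\cite{Pokrovskiy} confirmed it for $n\ge10^{46}k$, and proofs for the whole range appeared in late 2026; see~\cite{FanChen,IKT}, and see~\cite{Liu} for an extension and further references. This work also produced bounds outside the range $n\ge 4k$. Fan and Chen~\cite[Proposition~3.3]{FanChen} use the spectrum of the Kneser graph to show that $\Prb(X_P\ge0)\ge\frac{\min\{k,n-k\}}{2(n-1)}$. They also expand $\Exp(X_P^4)$ exactly~\cite[Lemma~3.4]{FanChen}, and H\"older's inequality turns that formula into a bound of the same order on $\Prb(X_P>0)$. The shortest earlier route to Theorem~\ref{thm_AKP} that we know of goes through the following result.

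\begin{theorem}[Iarovikova--Kupavskii--Tian~{\cite[Section~3, (5)]{IKT}}]\label{thm_IKT}
If $2\le k\le n/2$, then every population $P$ satisfies
\[
\Prb(X_P>0)\,\ge\,\frac{k(n-k-1)}{n(n-1)}\, .
\]
\end{theorem}

Its proof starts from the common eigenspace decomposition of the Johnson and Kneser graphs and from Delsarte's formulas~\cite{Delsarte} for all their eigenvalues. A combination of the two Laplacians, tuned to the first two non-constant eigenspaces, gives a Poincar\'e inequality, which is applied to $X_P^+$. Theorem~\ref{thm_AKP} follows after treating $k=1$ directly and $k>n/2$ by complementation.

The purpose of this article is to prove Theorem~\ref{thm_AKP} without any of these tools. We obtain the following bound from first principles, for all $n$ and $k$ at once.

\begin{theorem}\label{main_thm}
Every population $P$ satisfies
\[
\Prb(X_P>0)\,\ge\,\frac{k(n-k)}{2n(n-1)}\, .
\]
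\end{theorem}

Equality holds for $k=2$ and $P=(1,1,-1,-1)$. The next statement contains Theorem~\ref{thm_AKP} and its companion~\cite[Corollary~1]{AKP}, with $1/2$ in place of $e^{-1/3}/(8\sqrt{2\pi})\approx0.036$.

\begin{corollary}\label{main_cor}
Every population $P$ satisfies
\[
\Prb(X_P>0)\,\ge\,\frac12\cdot\frac{k}{n}\cdot\sqrt{\frac{n-k}{nk}}
\qquad\text{and}\qquad
\Prb(X_P\ge0)\,\le\,1-\frac12\cdot\frac{k}{n}\cdot\sqrt{\frac{n-k}{nk}}\, .
\]
\end{corollary}

Our contribution is the proof rather than the bound: Theorem~\ref{main_thm} can also be deduced from Theorem~\ref{thm_IKT}, which is better by a factor of less than two. The point is that a single elementary estimate suffices, namely $\Exp((X_P^+)^3)\le\Exp(X_P^+)$ when $\sum_i x_i^2=1$.

We prove this estimate by pairing each swap with its reverse. That device comes from Stein's method of exchangeable pairs~\cite{Stein}, and our calculation is a one-sided, third-moment version of the one behind Chatterjee's moment inequalities~\cite{Chatterjee}. Swaps have already been used to bound the second moment of $X_P^+$, in~\cite[Lemma~3.2]{FanChen}, in~\cite[Lemma~9]{IKT}, and in an inequality of Wen and Lv that is reproduced in~\cite[Lemma~3.1]{Liu}. One-sided third moments also occur in~\cite{Liu}, where they are bounded through the spectral inequality of~\cite{IKT}.

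The paper~\cite{AKP} applies majorization to a second problem, that of positive thresholds. For completeness we give a direct proof of that result as well.

\begin{theorem}[Ai--Ku\v{z}elka--Pelekis~{\cite[Theorem~4]{AKP}}]\label{second_thm}
If $P$ is a population, $\alpha=\frac12\sum_{i=1}^n|x_i|$ and $0<t<\alpha$, then
\[
\Prb(X_P\ge t)\,\le\,1-\min\left\{1,\frac{t}{\alpha-t}\right\}\cdot\left(1-\frac{2k(n-k)}{n(n-1)}\right) .
\]
\end{theorem}

\subsection{Organization}

Section~\ref{sec:main} contains the whole proof of Theorem~\ref{main_thm} and Corollary~\ref{main_cor}, and hence of Theorem~\ref{thm_AKP}. Section~\ref{sec:second}, which is independent of it, deals with Theorem~\ref{second_thm}. In Section~\ref{sec:remarks} we compare the argument with the original one and record a refinement that is sharp for $n=2k\ge4$.

\section{Proof of Theorem~\ref{main_thm}}\label{sec:main}

We first show why third moments are enough.

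\begin{lemma}\label{lem_moments}
Suppose that a random variable $X$ takes finitely many values, has mean zero, and satisfies $\Exp((X^+)^3)\le\Exp(X^+)$ and $\Exp((X^-)^3)\le\Exp(X^-)$. Then
\[
\Prb(X>0)\ge\tfrac12\,\Exp(X^2)\, .
\]
\end{lemma}

\begin{proof}
For $z>0$ we have $z^3-z\ge2(z^2-z)\ge2(z-1)$, the two differences being $z(z-1)^2$ and $2(z-1)^2$. So both $Z=X^+$ and $Z=X^-$ satisfy
\[
Z^3-Z\,\ge\,2(Z^2-Z)\,\ge\,2\big(Z-\mathbf{1}_{\{Z>0\}}\big)\, .
\]
The first expression has non-positive expectation, hence so do the other two. In other words, $\Exp(Z^2)\le\Exp(Z)\le\Prb(Z>0)$. As $X$ has mean zero, we get
\[
\Exp(X^2)=\Exp((X^+)^2)+\Exp((X^-)^2)\le\Exp(X^+)+\Exp(X^-)=2\,\Exp(X^+)\le2\,\Prb(X>0)\, . \qedhere
\]
\end{proof}

Swaps supply the required estimate.

\begin{lemma}\label{lem_swap}
If $P$ is a population with $\sum_{i=1}^n x_i^2=1$, then $\Exp((X_P^+)^3)\le\Exp(X_P^+)$.
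\end{lemma}

\begin{proof}
For each $F\in\binom{[n]}{k}$ the entries outside $F$ add up to $-s_F$, so
\begin{equation}\label{eq_first}
\sum_{G:\,G\leftrightarrow F}(s_F-s_G)=\sum_{i\in F,\ j\notin F}(x_i-x_j)=(n-k)s_F+ks_F=ns_F\, .
\end{equation}
Moreover,
\begin{equation}\label{eq_second}
\sum_{G:\,G\leftrightarrow F}(s_F-s_G)^2\le\sum_{i<j}(x_i-x_j)^2=n\sum_{i}x_i^2-\Big(\sum_i x_i\Big)^2=n\, .
\end{equation}
Any real numbers $a,b$ satisfy $(a-b)(a^+-b^+)\le(a-b)^2$. Multiplying by $a^++b^+$ gives
\[
(a^+)^2(a-b)+(b^+)^2(b-a)\,\le\,a^+(a-b)^2+b^+(b-a)^2\, .
\]
Take $a=s_F$ and $b=s_G$, and add over all unordered pairs $\{F,G\}$ with $F\leftrightarrow G$. The result is
\begin{equation}\label{eq_sum}
\sum_{F}(s_F^+)^2\sum_{G:\,G\leftrightarrow F}(s_F-s_G)\,\le\,\sum_F s_F^+\sum_{G:\,G\leftrightarrow F}(s_F-s_G)^2\, .
\end{equation}
By~\eqref{eq_first} the left side equals $n\sum_F(s_F^+)^3$, and by~\eqref{eq_second} the right side is at most $n\sum_F s_F^+$. Now divide by $n\binom{n}{k}$.
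\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_thm}]
Since $\sum_{i\ne j}x_ix_j=-\sum_i x_i^2$, we have the familiar variance formula
\begin{equation}\label{eq_var}
\Exp(X_P^2)=\frac{k}{n}\sum_i x_i^2+\frac{k(k-1)}{n(n-1)}\sum_{i\ne j}x_ix_j=\frac{k(n-k)}{n(n-1)}\sum_i x_i^2\, .
\end{equation}
Multiplying $P$ by a positive constant does not change the event $\{X_P>0\}$, so we may take $\sum_i x_i^2=1$. Lemma~\ref{lem_swap}, applied to $P$ and to $-P$, shows that $X_P$ meets the hypotheses of Lemma~\ref{lem_moments}. Therefore $\Prb(X_P>0)\ge\frac12\Exp(X_P^2)=\frac{k(n-k)}{2n(n-1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{main_cor}]
From $k(n-k)\ge n-1$ we obtain
\[
\frac{k(n-k)}{2n(n-1)}\,\ge\,\frac{\sqrt{k(n-k)}}{2n\sqrt{n-1}}\,\ge\,\frac12\cdot\frac kn\cdot\sqrt{\frac{n-k}{nk}}\, ,
\]
so Theorem~\ref{main_thm} gives the first inequality. The second is the first one for $-P$, because $\Prb(X_P\ge0)=1-\Prb(X_{-P}>0)$.
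\end{proof}

\section{Proof of Theorem~\ref{second_thm}}\label{sec:second}

As in~\cite{AKP}, we bound an indicator from below by a piecewise linear function. We place the corner of that function at zero, so that the triangle inequality can replace majorization.

\begin{proof}[Proof of Theorem~\ref{second_thm}]
Put $Y=X_P/\alpha$. Since $\sum_i x_i^+=\sum_j x_j^-=\alpha$ and $x_i^+x_i^-=0$, we can write $Y$ as the convex combination
\[
Y=\sum_{i\ne j}\frac{x_i^+x_j^-}{\alpha^2}\,\big(\mathbf{1}_{\{i\in\mathbb{I}\}}-\mathbf{1}_{\{j\in\mathbb{I}\}}\big)\, .
\]
The sample contains exactly one of two given indices with probability $q=\frac{2k(n-k)}{n(n-1)}$. Hence $|Y|\le1$ and $\Exp(|Y|)\le q$. With $r=\min\{1,\frac{t}{\alpha-t}\}$ we have
\[
\mathbf{1}_{\{Y<t/\alpha\}}\,\ge\,r(1-|Y|)-Y\, .
\]
Indeed, the right side never exceeds $1-|Y|-Y\le1$, and when $Y\ge t/\alpha$ it is at most $r(1-t/\alpha)-t/\alpha\le0$. Taking expectations gives $\Prb(X_P<t)\ge r(1-q)$, which is the claim.
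\end{proof}

\section{Concluding remarks}\label{sec:remarks}

Both our proof and that of~\cite{AKP} compare $\Prb(X_P>0)$ with $\Exp(X_P^+)=\frac12\Exp(|X_P|)$. This calls for an upper bound on $\Exp(X_P\mid X_P>0)$ and a lower bound on $\Exp(|X_P|)$. In~\cite{AKP} the population is measured by $\sum_i|x_i|$, which makes the first bound immediate and leaves all the work to the second. Once it is measured by $\|P\|=(\sum_i x_i^2)^{1/2}$, the two bounds have a common source. The argument of Section~\ref{sec:main} yields
\[
\Exp(X_P\mid X_P>0)\le\|P\|
\qquad\text{and}\qquad
\Exp(|X_P|)\ge\frac{k(n-k)}{n(n-1)}\,\|P\|
\]
from Lemma~\ref{lem_swap} and the variance formula.

A little more comes from expanding the left side of~\eqref{eq_second}. Suppose that $n\ge3$, and scale $P$ so that $\max\{k,n-k\}\cdot\|P\|^2=n-2$. Then
\[
\sum_{G:\,G\leftrightarrow F}(s_F-s_G)^2=(n-k)\sum_{i\in F}x_i^2+k\sum_{j\notin F}x_j^2+2s_F^2\,\le\,n-2+2s_F^2\, .
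\]
Inserting this and~\eqref{eq_first} into~\eqref{eq_sum} gives $(n-2)\sum_F(s_F^+)^3\le(n-2)\sum_F s_F^+$, and the same holds for $-P$. Lemma~\ref{lem_moments} and~\eqref{eq_var} now yield
\[
\Prb(X_P>0)\,\ge\,\frac{\min\{k,n-k\}}{2n}\cdot\frac{n-2}{n-1}\, .
\]
For $n=2k\ge4$ this coincides with the bound of Theorem~\ref{thm_IKT}, and it is attained by $P=(k-1,k-1,-1,\ldots,-1)$, an example taken from~\cite{IKT}. For $2\le k<n/2$ the spectral bound remains the stronger one.

\begin{thebibliography}{9}

\bibitem{AKP}
J.~Ai, O.~Ku\v{z}elka, C.~Pelekis, \emph{Concentration inequalities for the sum in sampling without replacement: an approach via majorization}, arXiv:2503.20473 (2025).

\bibitem{Chatterjee}
S.~Chatterjee, \emph{Stein's method for concentration inequalities}, Probab. Theory Related Fields \textbf{138} (2007) 305--321.

\bibitem{Delsarte}
P.~Delsarte, \emph{An algebraic approach to the association schemes of coding theory}, Philips Res. Rep. Suppl. \textbf{10} (1973).

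\bibitem{FanChen}
L.~Fan, Y.~Chen, \emph{A proof of the Manickam--Mikl\'os--Singhi conjecture}, arXiv:2611.41040 (2026).

\bibitem{IKT}
E.~Iarovikova, A.~Kupavskii, A.~Tian, \emph{Proof of the MMS conjecture}, arXiv:2612.08455 (2026).

\bibitem{Liu}
S.~Liu, \emph{The sharp uniform constant in the Manickam--Mikl\'os--Singhi problem}, arXiv:2612.40513.

\bibitem{Pokrovskiy}
A.~Pokrovskiy, \emph{A linear bound on the Manickam--Mikl\'os--Singhi conjecture}, J. Combin. Theory Ser. A \textbf{133} (2015) 280--306.

\bibitem{Stein}
C.~Stein, \emph{Approximate Computation of Expectations}, IMS Lecture Notes--Monograph Series \textbf{7}, Institute of Mathematical Statistics, Hayward, CA (1986).

\end{thebibliography}

\end{document}
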